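\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\def\bX{\mathbf X}
\def\bY{\mathbf Y}
\def\bu{\mathbf u}
\def\one{\mathbf 1}
\def\cA{\mathcal A}
\def\cC{\mathcal C}
\def\cI{\mathcal I}
\def\cM{\mathcal M}
\def\cN{\mathcal N}
\def\cP{\mathcal P}
\def\cX{\mathcal X}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\ave}{ave}

\begin{document}

\title{Exact local minimax bounds and optimal weighted GEEs for marginal regression with bounded informative cluster size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

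\noindent{\bf Abstract:}
Generalized estimating equations (GEEs) gain efficiency from within-cluster correlation, but doing so generally causes bias when cluster size is informative. Existing remedies discard the correlation, randomize it, or use it only in subclusters of the minimum size. We determine how much of the gain any estimator can recover. Cluster sizes, covariates and the number of active coefficients are bounded. The mean of a member depends on its own covariates and, in an unspecified way, on the cluster size. Under regularity conditions that include a continuous member-level covariate, we find the exact local asymptotic minimax risk in two designs. If the covariates may depend on the size, without determining it, the optimal weight of a member involves no other member's covariates. If they are exchangeable and independent of the size, the optimal weights are, after symmetrization, inherited from the smallest possible cluster. A penalized one-step estimator attains each bound when the logarithm of the dimension $p$ is of smaller order than the number $n$ of clusters. In a Gaussian linear model with weakly dependent covariates and small size effects, the loss caused by the smallest cluster is incurred in full when $p/n\to\infty$ and disappears when $p/n\to0$.

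\section{Introduction}\label{s:intro}

Repeated visits of a patient, teeth in a mouth and pups in a litter are commonly analyzed by generalized estimating equations (GEEs; Liang and Zeger, 1986). A working correlation matrix lets the covariates of one member of a cluster weight the residual of another, and a good choice can reduce the variance many times over. Often the number of members carries information about their responses. Under such informative cluster size (ICS), the same weights generally bias the estimator.

Three kinds of remedy have been proposed. Within-cluster resampling (Hoffman, Sen and Weinberg, 2001) and cluster-weighted GEE (Williamson, Datta and Satten, 2003; Benhin, Rao and Scott, 2005) use working independence. Yomakou, Taamouti and Tsyawo (2026) give a general limit theory for this weighting. Chiang and Lee (2008) use the correlation inside subclusters of the minimum cluster size, and so gain nothing if some clusters are singletons. Pavlou, Seaman and Copas (2013) showed that their method also needs conditions on the covariates. Ma, Wang and Jiang (2025), whose paper is our starting point, seek to avoid the restriction on the minimum size and to allow high-dimensional covariates. They attach random signs to the off-diagonal entries of the inverse working correlation and prove an oracle property for the penalized estimator. In their simulations, however, this estimator does best under working independence, even when the true correlation structure is supplied. To our knowledge, no lower bound has shown whether these limitations belong to the methods or to the problem.

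In this article we settle that question for clusters of bounded size, with bounded covariates and a bounded number of active coefficients. We take the usual GEE mean model and add an unspecified effect of cluster size. The covariates are either unrestricted, or exchangeable and independent of the size. We call the second design balanced. The contributions are as follows.

First, we characterize the weights that remain unbiased in the balanced design (Proposition~\ref{prop1}). Second, in each design we prove a local minimax lower bound over \emph{all} estimators (Theorem~\ref{Th1}). It holds at laws with a continuous member-level covariate and a nondegenerate design, as specified in Conditions (A3) and (A4). Third, we give a penalized estimator that selects the true model and attains the bound when $\log p=o(n)$, without smoothness assumptions or a correlation model (Theorem~\ref{Th2}). It follows that off-diagonal weights are useless in the unrestricted design. In the balanced design with exchangeable members, averaging over subclusters of the minimum size loses nothing (Corollary~\ref{cor2}), so the restriction of Chiang and Lee is intrinsic. Last, the barrier does not depend on irregular mean functions. In a local Gaussian linear model it is present in full when $p/n\to\infty$ and absent when $p/n\to0$ (Theorem~\ref{Th3}). The two limiting risks can differ by an arbitrarily large factor.

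Efficiency bounds are known for conditional moment models (Chamberlain, 1987) and for marginal models with non-informative sizes (Wang, Carroll and Lin, 2005). Under ICS they are known for average treatment effects in cluster-randomized trials (Wang, Park, Small and Li, 2024). Ritov and Bickel (1990) and Robins and Ritov (1997) showed that information bounds may be unattainable without smoothness. Young and Shah (2024) optimize over a class of robust influence functions for the same reason.

Our lower bound combines two earlier ideas. One is passage to the closure of a model (Bahadur and Savage, 1956; Shah and Peters, 2020). The other is the joint perturbation of two nuisance functions (Robins, Tchetgen Tchetgen, Li and van der Vaart, 2009). Here they yield an exact constant, through a duality between the closure and the unbiased weights. The Gaussian result uses a hidden direction, as in Cai and Guo (2017). The estimator is a regularized generalized method of moments, in the manner of Carrasco and Florens (2000), Qu, Lindsay and Li (2000) and Donald, Imbens and Newey (2003).

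Section~\ref{Sec2} sets out the model and the estimator, and Section~\ref{Sec3} states the theorems. Section~\ref{Sec4} evaluates the bounds in examples, and Section~\ref{Sec5} discusses their scope. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\preceq$ for the positive semidefinite order, $I$ for an identity matrix and $\one$ for a vector of ones. The subvector of $x$ indexed by $S$ is $x_S$, and $\mathbb I(\cdot)$ is an indicator. Positive constants $c$ and $C$ may change from line to line. A loss is bowl-shaped if it is nonnegative and its sublevel sets are convex and symmetric about zero.

\section{Methodology}\label{Sec2}

\subsection{Problem Formulation}

We observe $n$ independent copies of a cluster $(M,\bX,\bY)$, where $\bX=(X_1,\dots,X_M)$ and $\bY=(Y_1,\dots,Y_M)^T$. The size $M$ takes values in a fixed finite set $\cM$, with probabilities $\pi_m>0$. Put
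$$k=\min\cM,\qquad K=\max\cM,\qquad k<K.$$
The covariates lie in $\cX=[-1,1]^p$. We allow $p=\infty$, in which case our estimator uses the first $p_n\to\infty$ coordinates. If $p<\infty$, set $p_n=p$.

Let $J$ be a member drawn uniformly from the cluster. For a known function $\mu$, the marginal model is
\begin{equation}\label{marg}
E(Y_J\mid X_J)=\mu(X_J^T\beta).
\end{equation}
The vector $\beta$ has a finite support $S$ of size $s$. Even without ICS, a non-diagonal working correlation generally requires that other members' covariates do not affect a member's mean (Pepe and Anderson, 1994). We keep this requirement, so that any loss of efficiency is due to ICS alone:
\begin{equation}\label{model}
E(Y_j\mid M,\bX)=\mu(X_j^T\beta)+\delta_M(X_j),\qquad \sum_{m\in\cM}\pi_m(x)\delta_m(x)=0 .
\end{equation}
Here $\pi_m(x)=P(M=m\mid X_J=x)$, and the second equation is equivalent to \eqref{marg}. The size effects $\delta_m$ are otherwise unknown. The classical GEE model is the case $\delta=0$. Write
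$$e=\bY-E(\bY\mid M,\bX),\qquad \Sigma=\Var(\bY\mid M,\bX),\qquad \dot\mu(x)=\mu'(x^T\beta)x_S .$$

We consider two designs.
\begin{itemize}
\item[(U)] \emph{Unrestricted.} The law of $(M,\bX)$ is arbitrary.
\item[(B)] \emph{Balanced.} $\bX$ consists of the first $M$ entries of a vector $(X_1,\dots,X_K)$ that is independent of $M$ and has an unknown exchangeable law $F$.
\end{itemize}
In design (B), $\pi_m(x)=\pi_m$. The responses need not be exchangeable in either design, so serial correlation is allowed. The simulation models of Ma, Wang and Jiang (2025) have the form \eqref{model} with balanced, though Gaussian, covariates.

\subsection{Unbiased Weighted Generalized Estimating Equations}

A \emph{weight} is a family $a=(a_{mj}:m\in\cM,\ j\le m)$ of measurable functions $a_{mj}:\cX^m\to\mathbb R$. It defines
$$\eta_a(\beta)=\sum_{j=1}^M a_{Mj}(\bX)\{Y_j-\mu(X_j^T\beta)\}.$$
Let $\cA_{\rm U}$ be the set of weights $a_{mj}=u(x_j)/m$ with $u$ bounded. These are unbiased by \eqref{marg}.

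The balanced design admits more weights. For $r\ge m$, define the \emph{profile} of $a_m=(a_{mj})_{j\le m}$ by
$$(\Pi_r a_m)(x_1;x_2,\dots,x_r)=\sum_{j=1}^m\ \ave_{\sigma:\,\sigma(j)=1}a_{mj}(x_{\sigma(1)},\dots,x_{\sigma(m)}),$$
where $\sigma$ ranges over permutations of $\{1,\dots,r\}$. The profile is a \emph{kernel}, by which we mean a function symmetric in all arguments but the first. For a kernel $\Psi$ of $r$ arguments, let $\Psi_j=\Psi(x_j;(x_l)_{l\le r,\,l\ne j})$. If $X_1,\dots,X_r$ are exchangeable, relabelling gives
\begin{equation}\label{adj}
E\sum_{j=1}^m a_{mj}\Psi_j=E\{(\Pi_r a_m)\Psi\}.
\end{equation}
Call $a$ \emph{matched} if every cluster size inherits its profile from the smallest one:
\begin{equation}\label{match}
\Pi_m a_m=\Pi_m a_k\qquad\text{for all }m\in\cM .
\end{equation}
Let $\cA_{\rm B}$ be the set of bounded matched weights. It contains $\cA_{\rm U}$. For a function $u$ on $\cX$, put
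$$G_{a,u}=\sum_{j=1}^Ma_{Mj}u(X_j),\qquad \chi_{a,u,m}=\{\mathbb I(M=m)-\pi_m\}(G_{a,u}-EG_{a,u}).$$

\begin{Proposition}\label{prop1}
A bounded weight $a$ satisfies $E\eta_a(\beta)=0$ for every law obeying \eqref{model} in design (B) if and only if it is matched. In that case $E(G_{a,u}\mid M)$ is constant, and hence $E\chi_{a,u,m}=0$, for every bounded $u$.
\end{Proposition}

Weights of GEE form are $a_{mj}=\sum_l f(x_l)W_{m,lj}\,g(x_j)$ for constant matrices $W_m$. They are matched whenever $\tr W_m$ and $\one^TW_m\one$ do not depend on $m$. More generally, any weight $w$ can be corrected to
\begin{equation}\label{corr}
(\cC w)_{mj}=w_{mj}-m^{-1}(\Pi_m w_m-\Pi_m w_k)_j .
\end{equation}
For a kernel $\Psi$ of $m$ arguments, the family $(\Psi_j/m)_{j\le m}$ has profile $\Psi$. Hence $\cC w$ is matched, and $\cC w=w$ if $w$ is already matched. The correction involves no unknown quantity.

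\subsection{Penalized Estimation with Optimal Weights}

The best weight depends on the unknown law, so we learn it from a fixed countable list of moment functions. Let $u$ range over the monomials on $\cX$. Let $w$ range over the weights that have one entry $w_{mj}$ equal to a monomial on $\cX^m$ and all other entries zero.
\begin{itemize}
\item In design (U), the list consists of all $\eta_a$ with $a_{mj}=u(x_j)/m$.
\item In design (B), it consists of all $\eta_a$ and all $\chi_{a,u,m}$ with $a=\cC w$.
\end{itemize}
Fix any enumeration of the list, and let $\psi'=\mu$. Algorithm~\ref{alg1} defines the estimator.

\begin{algorithm}[ht]
\caption{Penalized one-step weighted GEE, with tuning parameters $\lambda_n$ and $L_n$}\label{alg1}
\begin{enumerate}
\item Minimize $\mathcal L(z)+\lambda_n\|z\|_1$ over $z\in\mathbb R^{p_n}$, where
$$\mathcal L(z)=\frac1n\sum_{i=1}^n\frac1{M_i}\sum_{j=1}^{M_i}\{\psi(X_{ij}^Tz)-Y_{ij}X_{ij}^Tz\}.$$
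Let $\hat S$ index the coefficients that exceed $\sqrt{\lambda_n}$ in absolute value. Let $\check\beta$ minimize $\mathcal L$ over vectors supported on $\hat S$.
\item Form a vector $g$ from $M^{-1}\sum_jX_{j,\hat S}\{Y_j-\mu(X_j^T\beta)\}$, followed by those of the first $L_n$ list entries that involve only the first $p_n$ covariates.
\item Let $\hat g_i$ be $g$ evaluated in cluster $i$ at $\check\beta$, with sample means in place of $\pi_m$ and $EG_{a,u}$. Let $\bar g$, $\hat\Omega$ and $\hat D$ be the averages of $\hat g_i$, $\hat g_i\hat g_i^T$ and $-\partial\hat g_i/\partial\beta_{\hat S}^T$.
\item Put $\hat R=\hat\Omega+L_n^{-1}I$ and $\hat H=(\hat D^T\hat R^{-1}\hat D)^{-1}\hat D^T\hat R^{-1}$. Return
$$\hat\beta_{\hat S}=\check\beta_{\hat S}+\hat H\bar g,\qquad \hat\beta_{\hat S^c}=0,\qquad \hat V=\hat H\hat\Omega\hat H^T.$$
If a minimizer or an inverse does not exist, return $\hat\beta=0$.
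\end{enumerate}
\end{algorithm}

\section{Asymptotic Results}\label{Sec3}

Fix one of the two designs, and write $\cA$ for $\cA_{\rm U}$ or $\cA_{\rm B}$ accordingly. Assume that $\mu$ is twice continuously differentiable on $\mathbb R$, with $\mu'>0$. Let $\cP(\kappa)$ be the set of laws of that design that obey \eqref{model} and the following two conditions.
\begin{enumerate}
\item[(A1)] $1\le s\le\kappa$, and $\kappa^{-1}\le|\beta_l|\le\kappa$ for $l\in S$. Also $E(X_J^Tz)^2\ge\kappa^{-1}\|z\|^2$ for every finitely supported $z$.
\item[(A2)] $\pi_m\ge\kappa^{-1}$, $|\delta_m|\le\kappa$, $\Sigma\succeq\kappa^{-1}I$ and $E\{\exp(|e_j|/\kappa)\mid M,\bX\}\le2$.
\end{enumerate}
The lower bound needs two more conditions, and only at the law $P_0$ around which the risk is localized.
\begin{enumerate}
\item[(A3)] For some measurable $T:\cX\to\mathbb R$, each $T(X_j)$ has a Lebesgue density given $M$, and also given $(M,X_l)$ for each $l\ne j$.
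\item[(A4)] In design (U), $\sup_{m,x}\pi_m(x)<1$. In design (B), $F$ is a mixture of i.i.d.\ laws.
\end{enumerate}

\noindent\textbf{Discussion of the conditions.}
Conditions (A1) and (A2) are usual sparsity, eigenvalue and tail conditions. They impose no smoothness on $\delta_m$, on $\Sigma$ or on the covariate law. Condition (A3) asks for one continuous covariate that varies within clusters. The others may be discrete or constant within clusters. In design (U), Condition (A4) says that one member's covariates do not determine the cluster size. In design (B), it covers independent covariates and covariates generated from a shared random effect.

\medskip
We now define the bound. For a weight $a$, put
$$D(a)=E\sum_ja_{Mj}\dot\mu(X_j),\qquad \varphi_a=\sum_ja_{Mj}e_j+b_a,$$
where
$$b_a=\sum_ja_{Mj}\delta_M(X_j)\ \text{ in design (U)},\qquad b_a=E\Big\{\sum_ja_{Mj}\delta_M(X_j)\,\Big|\,M\Big\}\ \text{ in design (B)}.$$
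Define the $s\times s$ matrix $\cI=\cI(P)$ by
\begin{equation}\label{info}
t^T\cI t=\sup_{a\in\cA}\{2t^TD(a)-E\varphi_a^2\},\qquad t\in\mathbb R^s.
\end{equation}
By (A2), $E\varphi_a^2=E(a_M^T\Sigma a_M)+Eb_a^2$ is equivalent to the squared norm $E\sum_ja_{Mj}^2$. Let $\bar\cA$ be the closure of $\cA$ in this norm. The Riesz theorem gives a unique $a^*\in\bar\cA^s$ such that $\varphi^*=\varphi_{a^*}$ satisfies
\begin{equation}\label{riesz}
E(\varphi^*\varphi_a)=D(a)\qquad\text{for all }a\in\bar\cA .
\end{equation}
Thus \eqref{info} is a quadratic form, with $\cI=E\varphi^*\varphi^{*T}$. It is positive definite, because $t^TD(a)>0$ for $a_{mj}=t^Tx_{j,S}/m$ and $t\ne0$.

For $P_0\in\cP(\kappa)$ with support $S$, let
$$\cN(\eps)=\{P\in\cP(2\kappa):\ \beta(P)\text{ has support }S,\ P\ll P_0,\ \|dP/dP_0-1\|_\infty\le\eps\}.$$
Let $\ell$ be a bounded continuous bowl-shaped loss on $\mathbb R^s$, and let $Z_0\sim N\{0,\cI(P_0)^{-1}\}$.

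\begin{theorem}[Lower bound]\label{Th1}
In either design, let $P_0\in\cP(\kappa)$ satisfy (A3) and (A4), and let $n^{1/4}\eps_n\to\infty$. Then
$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\cN(\eps_n)}E_P\,\ell\big[\sqrt n\{\tilde\beta-\beta_S(P)\}\big]\ \ge\ E\ell(Z_0).$$
The infimum is over all estimators, including those that know $P_0$ and $S$ and use all covariates.
\end{theorem}

\begin{theorem}[Selection, normality and efficiency]\label{Th2}
Suppose that $\lambda_n\to0$, $n\lambda_n^2/\log(2p_n)\to\infty$, $L_n\to\infty$ and $L_n^5/n\to0$. In either design, let $P_n\in\cP(\kappa)$ be any sequence whose supports $S_n\subset\{1,\dots,p_n\}$ have size $s$.
\begin{enumerate}
\item[(i)] With probability tending to one, $\hat S=S_n$. Moreover,
$$\sqrt n\,\hat V^{-1/2}\{\hat\beta_{S_n}-\beta_{S_n}(P_n)\}\overset{D}{\to}N(0,I).$$
\item[(ii)] Suppose also that $P_n\to P_0\in\cP(\kappa)$ in total variation, and that all these laws have support $S$. Then $\hat V\preceq\cI(P_0)^{-1}+o_p(1)I$, and
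$$\limsup_{n\to\infty}E_{P_n}\ell\big[\sqrt n\{\hat\beta_S-\beta_S(P_n)\}\big]\le E\ell(Z_0).$$
\end{enumerate}
\end{theorem}

Suitable tuning parameters exist whenever $\log p_n=o(n)$. Applying part (ii), with $2\kappa$ in place of $\kappa$, to a nearly least favourable sequence gives the main conclusion.

\begin{Corollary}[Exact local minimax risk]\label{cor1}
Under the conditions of Theorem~\ref{Th1}, with $\eps_n\to0$, the minimax risk over $\cN(\eps_n)$ converges to $E\ell(Z_0)$. Algorithm~\ref{alg1}, tuned as in Theorem~\ref{Th2}, attains this limit at every such $P_0$.
\end{Corollary}

In design (U), the optimal weight of a member therefore involves no other member's covariates, however large the clusters and however strong the correlation. The correlation affects only the choice of the function $u$. The matrix $\cI$ is then the bound of Chamberlain's type for the restriction \eqref{marg} alone, and Theorem~\ref{Th1} shows that the much stronger model \eqref{model} adds nothing to it. In design (B), the answer is governed by the minimum size $k$.

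\begin{Corollary}\label{cor2}
In design (B), let $P\in\cP(\kappa)$, and suppose that the pairs $(X_j,Y_j)$ are exchangeable given $M$. Then the supremum in \eqref{info} can be restricted to weights for which $\eta_a$ is the average of one estimating function over all ordered subclusters of size $k$. If $k=1$, these are the weights in $\cA_{\rm U}$.
\end{Corollary}

\begin{Remark}
Let $\xi=\sum_j\dot\mu(X_j)(\Sigma^{-1}e)_j$, so that $D(a)=E(\varphi_a\xi)$. If $\delta=0$ under $P_0$, then $\xi$ is the optimal GEE function, and $\varphi^*$ is its projection on $\{\varphi_a:a\in\bar\cA\}$. Hence $\cI\preceq E\xi\xi^T$, with equality if and only if the optimal GEE weights lie in $\bar\cA^s$. At laws satisfying (A3) and (A4), the gap is the exact price of guarding against ICS.
\end{Remark}

The bound has a closed form in linear models. Given positive definite $m\times m$ matrices $\Sigma_m$, put
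$$\iota_m=\tr\Sigma_m^{-1},\qquad \tau_m=\one^T\Sigma_m^{-1}\one/\iota_m,\qquad d_m=\iota_m\tau_m(m-\tau_m).$$
Then $\tau_1=1$, and $d_m>0$ for $m\ge2$. Define
\begin{equation}\label{v}
v_0=E\frac1{\iota_M},\qquad v=v_0+\sum_{m\ge2}\pi_m\frac{(\tau-\tau_m)^2}{d_m},\qquad
\tau=\begin{cases}1,&k=1,\\[2pt] \dfrac{E(\tau_M/d_M)}{E(1/d_M)},&k\ge2.\end{cases}
\end{equation}

\begin{Proposition}\label{prop2}
In design (B), let $P\in\cP(\kappa)$ and let $\mu$ be the identity. Suppose that the $X_j$ are i.i.d., that $X_{j,S}$ has mean zero and covariance $\Gamma$, that $\Sigma=\Sigma_M$, and that $\delta_m(x)=x_S^T\gamma_m$. Then
$$\cI^{-1}=v\,\Gamma^{-1}+\Cov(\gamma_M).$$
\end{Proposition}

The proof of Theorem~\ref{Th1} uses rapidly oscillating size effects. Our last theorem shows that high dimension has the same effect when everything is linear and Gaussian. Fix $(\pi_m)$ and $(\Sigma_m)$. Given $M$, let $X_1,\dots,X_M\in\mathbb R^{p_n}$ be centred and jointly normal, with $\Var(X_j)=I$ and $\Cov(X_j,X_l)=\Lambda$ for $j\ne l$. Let
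\begin{equation}\label{gauss}
Y_j=\theta X_{j,1}+X_j^T\gamma_M+e_j,\qquad e\mid(M,\bX)\sim N(0,\Sigma_M'),\qquad \sum_m\pi_m\gamma_m=0.
\end{equation}
The marginal model is $E(Y_J\mid X_J)=\theta X_{J,1}$, with a single coefficient in a known position. The unknown parameters range over
$$|\theta|\le1,\qquad 0\preceq\Lambda\preceq\eps_nI,\qquad\|\gamma_m\|\le\eps_n,\qquad\|\Sigma'_m-\Sigma_m\|\le\eps_n .$$
Let $\mathcal R_n=\inf_{\hat\theta}\sup\,nE(\hat\theta-\theta)^2$ be the minimax risk over this set.

\begin{theorem}[Dimension threshold]\label{Th3}
In model \eqref{gauss}, let $\eps_n\to0$ and $n^{1/4}\eps_n\to\infty$.
\begin{enumerate}
\item[(i)] If $p_n/n\to0$, then $\mathcal R_n\to v_0$.
\item[(ii)] If $p_n/n\to\infty$, then $\mathcal R_n\to v$.
\item[(iii)] The limit in (ii) is unchanged if each $\gamma_m$ is restricted to at most $q_n$ nonzero entries, where $2\le q_n\le p_n^{1/3}$ and $q_n\log p_n/\sqrt n\to\infty$.
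\end{enumerate}
\end{theorem}

The constant $v_0$ is obtained by fitting generalized least squares separately for each cluster size. By \eqref{v}, $v=v_0$ if and only if $\tau_m$ is the same for all $m\in\cM$.

\section{Examples}\label{Sec4}

We evaluate the bounds in the setting of Proposition~\ref{prop2}, with $\gamma_m=0$ and unit error variances. The figures come from the formulas; no simulation is involved. Weight matrices $W_m$ of trace one give the asymptotic variance $E\tr(W_M\Sigma_MW_M^T)\,\Gamma^{-1}$, and we report the scalar factor.

\begin{Example}
Let the errors have exchangeable correlation $\rho\in(0,1)$. Then
$$\iota_m=\frac{m\{1+(m-2)\rho\}}{(1-\rho)\{1+(m-1)\rho\}},\qquad \tau_m=\frac{1-\rho}{1+(m-2)\rho}.$$
Optimal GEE, which is not robust to ICS, has factor $1/E\iota_M$. Cluster-weighted GEE has factor $E(1/M)$. With an exchangeable working correlation, the random signs of Ma, Wang and Jiang (2025) add independent noise, which contributes a further $1/\{m(m-1)\}$ in clusters of size $m\ge2$.

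\begin{table}[ht]
\centering
\caption{Asymptotic variance factors under exchangeable correlation}\label{tab1}
\vspace{0.2cm}
\small
\begin{tabular}{llcccccc}
\toprule
Sizes&Probabilities&$\rho$&GEE&$v_0$&$v$&Cluster-weighted&Random signs\\
\midrule
$2,4,15$&$\frac9{16},\frac38,\frac1{16}$&0.5&0.177&0.272&0.275&0.379&0.692\\[2pt]
$2,10$&$0.01,\,0.99$&0.9&0.011&0.012&0.012&0.104&0.120\\
$1,10$&$0.01,\,0.99$&0.9&0.011&0.021&0.109&0.109&0.120\\
\bottomrule
\end{tabular}
\end{table}

The first row of Table~\ref{tab1} has the size law and error correlation used by those authors. The optimal factor $v$ is 27\% below that of working independence and 60\% below that of random signs. The other two rows show that removing one member from one per cent of the clusters can multiply the bound by nine.
\end{Example}

\begin{Example}
Let $k=1$. The matrix $W_m$ in \eqref{W} below is the unique minimizer of $\tr(W\Sigma_mW^T)$ subject to $\tr W=\one^TW\one=1$, since it solves the Lagrange equations. It equals $I/m$ if and only if $\Sigma_m$ is exchangeable. Hence $v=E(1/M)$ for exchangeable errors, whatever the value of $\rho$. In that case $v/v_0\to E(1/M)/\pi_1$ as $\rho\to1$, which is unbounded as $\pi_1\to0$. For AR(1) errors with nonzero autocorrelation and $K\ge3$, we have $v<E(1/M)$. Serial correlation thus remains partly usable in the presence of singletons.
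\end{Example}

\section{Discussions}\label{Sec5}

Under the conditions of Corollary~\ref{cor1}, the restrictions found in the ICS literature are not artifacts of particular constructions. Covariates that may depend on the cluster size force diagonal weights. Balanced covariates allow the matched weights, and no estimator can gain more than these provide together with the moments $\chi_{a,u,m}$. Further gains need further information about the size effects or the covariate law. Theorem~\ref{Th3} shows that linearity and normality can supply it in low dimension but not in high dimension.

Our results keep the set of cluster sizes fixed, their probabilities bounded below and the number of active coefficients bounded. Theorem~\ref{Th3} does not treat $p_n/n$ tending to a positive constant. Theorem~\ref{Th2} gives no rate at which the bound is approached, and we have not studied the finite-sample choice of the list or of $L_n$.

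\appendix
\section{Appendix: Proofs}

\subsection{Proofs of Proposition \ref{prop1} and Corollary \ref{cor2}}

For $m'\le m\le r$, the profile $\Pi_ra_{m'}$ is the average of $(\Pi_ma_{m'})(x_1;x_A)$ over the subsets $A\subset\{2,\dots,r\}$ of size $m-1$. Hence a matched weight has $\Pi_Ka_m=\Pi_Ka_k$ for all $m$. The converse is as follows.

\begin{Lemma}\label{lem1}
Let $F$ be a mixture of i.i.d.\ laws, and let $a$ be square integrable. If $\Pi_Ka_m=\Pi_Ka_k$ almost surely, then $\Pi_ma_m=\Pi_ma_k$ almost surely.
\end{Lemma}

\begin{proof}
Put $f=\Pi_ma_m-\Pi_ma_k$ and $f_A=f(X_1;X_A)$. The hypothesis is that $\sum_Af_A=0$. Given the mixing variable, $X_1$ and $X_{A\cap A'}$, the variables $f_A$ and $f_{A'}$ are independent and have the same mean. So $Ef_Af_{A'}\ge0$, and $0=E(\sum_Af_A)^2\ge\sum_AEf_A^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
By \eqref{adj},
$$E(G_{a,u}\mid M=m)=E\{(\Pi_Ka_m)u(X_1)\},\qquad E\eta_a(\beta)=\sum_m\pi_mE\{(\Pi_Ka_m)\delta_m(X_1)\}.$$
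If $a$ is matched, the first quantity is free of $m$ and the second vanishes.

Conversely, suppose that $\eta_a$ is always unbiased. For $m>k$, take $\delta_m=u/\pi_m$, $\delta_k=-u/\pi_k$ and all other size effects zero. Then $E\{(\Pi_Ka_m-\Pi_Ka_k)u(X_1)\}=0$. Let $F$ be the law of a uniformly permuted fixed vector $(x_1,\dots,x_K)$, and let $u$ be the indicator of $\{x_1\}$. This gives $\Pi_Ka_m=\Pi_Ka_k$ at every point. Lemma~\ref{lem1}, applied to i.i.d.\ uniform draws from $\{x_1,\dots,x_m\}$, now gives \eqref{match} at every point.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
For $a\in\cA_{\rm B}$, put $a'_{mj}=(\Pi_ma_m)_j/m$. It has the same profiles as $a$. So it is matched, and $D(a')=D(a)$ and $b_{a'}=b_a$ by \eqref{adj}. The sum $\sum_ja'_{Mj}e_j$ is the average of $\sum_ja_{Mj}e_j$ over all relabellings of the members. Exchangeability and Jensen's inequality give $E\varphi_{a'}^2\le E\varphi_a^2$. Finally, $a'_{mj}=(\Pi_ma_k)_j/m$, so $\eta_{a'}$ is the average of the estimating function with weights $a_k$ over the ordered subclusters of size $k$.
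\end{proof}

\subsection{Proof of Theorem \ref{Th1}}

Unmarked quantities refer to $P_0$. For $t\in\mathbb R^s$, write $\mu_t(x)=\mu(x^T\beta+x_S^Tt)$ and $\varrho=\|t\|^{1/2}$.

\medskip\noindent\emph{Step 1: reduction to limits of laws in the model.}
We shall construct a bounded function $\varsigma$, as close to $\varphi^*$ in $L^2(P_0)$ as we please, and for small $t\ne0$ laws $Q_t$ and $P_{t,\omega}$, $\omega=1,2,\dots$, with these properties:
\begin{enumerate}
\item[(a)] $q_t=dQ_t/dP_0=1+t^T\varsigma+O(\|t\|^2)$ in supremum norm;
\item[(b)] $P_{t,\omega}\in\cN(C\varrho)$ with $C$ free of $(t,\omega)$, and $\beta_S(P_{t,\omega})=\beta_S+t$;
\item[(c)] $dP_{t,\omega}/dP_0\to q_t$ weakly in $L^2(P_0)$ as $\omega\to\infty$.
\end{enumerate}
For $t=0$ all these laws are $P_0$. The laws $Q_t$ need not obey \eqref{model}.

This suffices. The densities are uniformly bounded, and products of functions of single clusters span a dense subspace of $L^2(P_0^n)$. So (c) extends to the $n$-fold products for each fixed $n$. As $\ell$ is bounded, the risk of any estimator under $Q_t$, with target $\beta_S+t$, is the limit of its risks under $P_{t,\omega}$. For $t=h/\sqrt n$ with $h$ fixed, $C\varrho\le\eps_n$ eventually. The risk under $Q_{h/\sqrt n}$ is then at most the maximal risk over $\cN(\eps_n)$.

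By (a), $Q_t$ is differentiable in quadratic mean at zero. Its information $E\varsigma\varsigma^T$ is nonsingular when $\varsigma$ is close to $\varphi^*$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) gives, for any estimators $\hat t$,
$$\sup_{\mathcal H\text{ finite}}\ \liminf_n\ \max_{h\in\mathcal H}E_{Q_{h/\sqrt n}}\ell(\sqrt n\,\hat t-h)\ge\int\ell\,dN\{0,(E\varsigma\varsigma^T)^{-1}\}.$$
Letting $\varsigma\to\varphi^*$ proves the theorem.

\medskip\noindent\emph{Step 2: two tools.}
Truncate each coordinate of $e$ at $\pm N$ and centre it given $(M,\bX)$, to obtain $e^N$. By (A2), $E(\|e^N-e\|^2\mid M,\bX)\to0$ uniformly as $N\to\infty$. So for large $N$ the vector
$$\tilde e=\{E(e^Ne^T\mid M,\bX)\}^{-1}e^N$$
is bounded and conditionally centred, and $E(\tilde ee^T\mid M,\bX)=I$. Also $E(\|\tilde e-\Sigma^{-1}e\|^2\mid M,\bX)\to0$ uniformly.

Suppose that we are given new size effects $\delta_m^{t,\omega}=\delta_m+O(\varrho)$. We multiply the conditional law of $\bY$ by
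\begin{equation}\label{tilt}
1+\sum_j(\mu_t-\mu_0+\delta_M^{t,\omega}-\delta_M)(X_j)\,\tilde e_j .
\end{equation}
For small $t$ this gives a probability law under which $Y_j$ has conditional mean $\mu_t(X_j)+\delta_M^{t,\omega}(X_j)$. Suppose also that the law of $(M,\bX)$ is changed, within the design, by a density $1+O(\varrho)$, and that the new size effects are centred as in \eqref{model}. Then (A1) and (A2) hold with $2\kappa$ for small $t$, and (b) follows.

The second tool is the oscillating function $\zeta_m(x)=\sqrt2\cos\{m\omega T(x)\}$. By (A3), $mT(X_j)\pm m'T(X_l)$ has a density unless its two terms cancel identically. The Riemann--Lebesgue lemma therefore gives, for every integrable $Z$ that vanishes unless $X_j$ and $X_l$ are defined,
\begin{equation}\label{RL}
E\{Z\zeta_m(X_j)\}\to0,\qquad E\{Z\zeta_m(X_j)\zeta_{m'}(X_l)\}\to\mathbb I(m=m',\,j=l)\,EZ
\end{equation}
as $\omega\to\infty$.

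In both designs, put $r_j=\sum_l\Sigma_{jl}a^*_{Ml}$ and $b=b_{a^*}$. Then $Eb=0$ and
\begin{equation}\label{phi}
\varphi^*=b+\sum_jr_j(\Sigma^{-1}e)_j .
\end{equation}
Equation \eqref{riesz} reads
\begin{equation}\label{orth}
E\sum_ja_{Mj}y_j=0\quad\text{for all }a\in\bar\cA,\qquad\text{where }y_j=r_j+b\,\delta_M(X_j)-\dot\mu(X_j).
\end{equation}

\medskip\noindent\emph{Step 3: design (B).}
We work with all of $X_1,\dots,X_K$, taking $\bY$ independent of the unobserved covariates given $(M,\bX)$. Condition (A3) for $M=K$ makes \eqref{RL} valid for all $j,l\le K$. Here $b=b_M$ is a function of $M$.

Let $\mathcal V$ be the linear space of weights with entries $E(\Psi_{m,j}\mid X_1,\dots,X_m)$, where the $\Psi_m$ are bounded kernels of $K$ arguments and $\sum_m\pi_m\Psi_m=0$. Suppose that a square integrable weight $a$ is orthogonal to $\mathcal V$. By \eqref{adj}, $\sum_m\pi_mE\{(\Pi_Ka_m)\Psi_m\}=0$ for all such kernels. Hence $\Pi_Ka_m=\Pi_Ka_k$ almost surely, and Lemma~\ref{lem1} gives $a=\cC a$. By exchangeability $\cC$ is continuous in $L^2$, and it maps bounded weights into $\cA_{\rm B}$. So $a\in\bar\cA$.

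We have shown that $\mathcal V^\perp\subset\bar\cA$, and thus $\bar\cA^\perp\subset\bar{\mathcal V}$. By \eqref{orth}, there are bounded $\mathbb R^s$-valued kernels $\Psi_m$ with $\sum_m\pi_m\Psi_m=0$ such that
$$\tilde y_j=E(\Psi_{M,j}\mid M,\bX)$$
is as close to $y_j$ in $L^2$ as we please.

Define $P_{t,\omega}$ as follows. The size has probabilities $\pi_m(1+t^Tb_m)$. Independently of it, $(X_1,\dots,X_K)$ has $F$-density proportional to
$$1+\varrho^{-1}\sum_{j=1}^K\sum_{m\in\cM}\zeta_m(X_j)\,t^T\Psi_{m,j}.$$
This density is symmetric and equals $1+O(\varrho)$. The responses are tilted by \eqref{tilt} with
$$\delta_m^{t,\omega}=\frac{\delta_m+\varrho\,(\zeta_m-\sum_{m'}\pi_{m'}\zeta_{m'})}{1+t^Tb_m}.$$
These size effects are centred under the new probabilities, so (b) holds.

Multiply the three densities and apply \eqref{RL}. The normalizing constant tends to one, and terms with a single oscillating factor vanish in the limit. The terms with two oscillating factors converge weakly to
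$$\sum_{j\le M}t^T\Big(\Psi_{M,j}-\sum_{m'}\pi_{m'}\Psi_{m',j}\Big)\tilde e_j=\sum_{j\le M}t^T\Psi_{M,j}\,\tilde e_j .$$
Integrating out the unobserved covariates gives (c), with
$$q_t=1+t^Tb+\sum_j\big\{(1+t^Tb)(\mu_t-\mu_0)(X_j)-t^Tb\,\delta_M(X_j)+t^T\tilde y_j\big\}\tilde e_j .$$
So (a) holds with $\varsigma=b+\sum_j(r_j+\tilde y_j-y_j)\tilde e_j$. This function is bounded, because $r_j-y_j$ is. By \eqref{phi}, it is close to $\varphi^*$ when $\tilde y$ is close to $y$ and $N$ is large.

\medskip\noindent\emph{Step 4: design (U).}
Here \eqref{orth} says that $E(y_J\mid X_J)=0$. Replace $r_j$ and $b$ by bounded functions of $(M,\bX)$ that approximate them in $L^2$, keeping $Eb=0$, and redefine $y_j$ accordingly. Then $\bar y(x)=E(y_J\mid X_J=x)$ is bounded, and is as small in $L^2$ as we please. Put
$$\bar r_m(x)=E(r_J\mid M=m,X_J=x),\qquad r_j^\circ=r_j-\bar r_M(X_j).$$
Under $P_{t,\omega}$, let $(M,\bX)$ have density proportional to
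\begin{equation}\label{desU}
1+t^Tb+\varrho^{-1}\sum_{j=1}^M\zeta_M(X_j)\,t^Tr_j^\circ .
\end{equation}
Let $\pi_m^{t,\omega}(x)$ be the probability of $M=m$ given $X_J=x$ under \eqref{desU}. Let $\pi_m^t(x)$ be the same probability under the density $1+t^Tb$. Both equal $\pi_m(x)+O(\varrho)$ uniformly.

We claim that $\pi_m^{t,\omega}(X_J)\to\pi_m^t(X_J)$ almost surely as $\omega\to\infty$. Take the conditional mean of the sum in \eqref{desU} given $(M,X_J)$. The term $j=J$ contributes zero, by the definition of $r_j^\circ$. The other terms tend to zero, by (A3) and the Riemann--Lebesgue lemma applied given $(M,J,X_J)$. This proves the claim. The law of $X_j$ on $\{M\ge j\}$ is dominated by $K$ times the law of $X_J$, so the convergence also holds at every $X_j$.

Tilt the responses by \eqref{tilt} with
$$\delta_m^{t,\omega}=\tilde\delta_m-\sum_{m'}\pi_{m'}^{t,\omega}\tilde\delta_{m'},\qquad \tilde\delta_m=\delta_m+t^T\bar r_m+\frac{\varrho\,\zeta_m}{1-\pi_m^t}.$$
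These size effects are centred by construction. They equal $\delta_m+O(\varrho)$ by \eqref{model} and (A4), so (b) holds.

By bounded convergence, we may replace $\pi^{t,\omega}$ by $\pi^t$ when computing the weak limit. The coefficient of $\zeta_m$ in $\delta_m^{t,\omega}$ is then exactly $\varrho$. The other frequencies do not appear in \eqref{desU} on $\{M=m\}$. So \eqref{RL} gives (c), with
$$q_t=(1+t^Tb)\Big\{1+\sum_j\Delta_M(X_j)\tilde e_j\Big\}+\sum_jt^Tr_j^\circ\,\tilde e_j,$$
where $\Delta_m=\mu_t-\mu_0+t^T\bar r_m-\sum_{m'}\pi_{m'}^t(\delta_{m'}+t^T\bar r_{m'})$. Since $E\{\delta_M(X_J)\mid X_J\}=0$, the last sum at $x$ equals
$$t^TE\{b\,\delta_M(X_J)+r_J\mid X_J=x\}+O(\|t\|^2)=t^T\{\dot\mu(x)+\bar y(x)\}+O(\|t\|^2).$$
Thus (a) holds with $\varsigma=b+\sum_j\{r_j-\bar y(X_j)\}\tilde e_j$. By \eqref{phi}, this is as close to $\varphi^*$ as we please. \qed

\subsection{Proof of Theorem \ref{Th2}}

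Unmarked quantities refer to $P_n$. Write $S=S_n$ and $L=L_n$.

\medskip\noindent\emph{Step 1: selection.}
By \eqref{marg} and (A2), the coordinates of $\nabla\mathcal L(\beta)$ are averages of centred, uniformly sub-exponential variables. Bernstein's inequality gives $\|\nabla\mathcal L(\beta)\|_\infty\le\lambda_n/2$ with probability tending to one. By Hoeffding's inequality, $\hat\Gamma=n^{-1}\sum_iM_i^{-1}\sum_jX_{ij}X_{ij}^T$ differs from its mean by $o_p(1)$, uniformly over the entries.

Suppose that $\|z\|_1\le1$ and that the penalized criterion at $\beta+z$ is no larger than at $\beta$. Since $\mu'$ is bounded below on compact sets, Taylor's formula gives
$$c\,z^T\hat\Gamma z\le\tfrac32\lambda_n\|z_S\|_1-\tfrac12\lambda_n\|z_{S^c}\|_1 .$$
Hence $\|z\|_1\le4\sqrt s\|z\|$. By (A1), $z^T\hat\Gamma z\ge\|z\|^2/(2\kappa)$ for all such $z$ with probability tending to one, and then $\|z\|_1\le C\lambda_n$. The sublevel set of the criterion is convex, so all of it lies within $\ell_1$-distance $C\lambda_n$ of $\beta$. A minimizer therefore exists, and thresholding gives $\hat S=S$. The same expansion on $S$, without the penalty, gives $\check\beta-\beta=O_p(n^{-1/2})$. From now on we may analyze the algorithm with $S$ in place of $\hat S$.

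\medskip\noindent\emph{Step 2: population quantities.}
Evaluate $g$ at the true parameters. It has mean zero by \eqref{marg} and Proposition~\ref{prop1}. It has at most $s+L$ entries, each bounded by $C(1+\|e\|)$, and their first two derivatives in $\beta_S$ are uniformly bounded near the truth. Put
$$\Omega=Egg^T,\qquad R=\Omega+L^{-1}I,\qquad D=-E\,\partial g/\partial\beta_S^T,$$
$$\cI_n=D^TR^{-1}D,\qquad H=\cI_n^{-1}D^TR^{-1},\qquad V_n=H\Omega H^T .$$
With $\xi=\sum_j\dot\mu(X_j)(\Sigma^{-1}e)_j$ we have $D=Eg\xi^T$. Therefore
\begin{equation}\label{var}
t^T\cI_nt=\sup_z\big\{2E(z^Tg\ t^T\xi)-E(z^Tg)^2-L^{-1}\|z\|^2\big\}.
\end{equation}
This shows that $\cI_n\preceq E\xi\xi^T\preceq CI$. Taking $z$ supported on the first $s$ entries shows that $\cI_n\succeq cI$. Also $V_n\preceq\cI_n^{-1}$. Since $E(Hg\xi^T)=I$, the Cauchy--Schwarz inequality gives $V_n\succeq cI$.

\medskip\noindent\emph{Step 3: expansion.}
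Let $g^0$ be the sample mean of $g$ at the true parameters. Second moment bounds and Taylor's formula give
$$\|\hat\Omega-\Omega\|=O_p(Ln^{-1/2}),\qquad\|\hat D-D\|=O_p(L^{1/2}n^{-1/2}),$$
$$\bar g=g^0-\hat D(\check\beta_S-\beta_S)+r_n,\qquad\|r_n\|=O_p(L^{1/2}n^{-1}).$$
For an entry $\chi_{a,u,m}$, the remainder is, up to sign, the product of the errors of the two sample means. As $\hat H\hat D=I$, we have $\hat\beta_S-\beta_S=\hat H(g^0+r_n)$.

Since $\|R^{-1}\|\le L$,
$$R^{-1/2}\hat RR^{-1/2}=I+O_p(L^2n^{-1/2}),\qquad R^{-1/2}(\hat D-D)=O_p(Ln^{-1/2}).$$
The singular values of $R^{-1/2}D$ are bounded above and below. So $\|(\hat H-H)R^{1/2}\|=O_p(L^2n^{-1/2})$. Moreover $E\|R^{-1/2}g^0\|^2\le(s+L)/n$. It follows that
$$\sqrt n(\hat\beta_S-\beta_S)=\sqrt n\,Hg^0+O_p(L^{5/2}n^{-1/2}),\qquad\hat V=V_n+o_p(1).$$
Finally, $\|H\|\le CL^{1/2}$ gives $E\|Hg\|^4\le CL^4=o(n)$. Lyapunov's central limit theorem proves (i).

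\medskip\noindent\emph{Step 4: efficiency.}
Under the assumptions of (ii), any limit point $\beta'$ of $\beta(P_n)$ satisfies $E_{P_0}[X_{J,S}\{Y_J-\mu(X_J^T\beta')\}]=0$, by uniform integrability. Strict monotonicity of $\mu$ and (A1) give $\beta'=\beta(P_0)$. So the mean derivatives and second moments of any fixed finite set of list entries converge to their values under $P_0$. These entries are eventually part of $g$. By \eqref{var},
\begin{equation}\label{liminf}
\liminf_n\,t^T\cI_nt\ge2E_{P_0}(f\,t^T\xi)-E_{P_0}f^2
\end{equation}
for every finite linear combination $f$ of list entries, with $f$ and $\xi$ now evaluated at $P_0$. By continuity, \eqref{liminf} holds on the closed span $\mathcal G$ of the list in $L^2(P_0)$.

We show that $\varphi_a\in\mathcal G$ for all $a\in\cA$. By the Stone--Weierstrass theorem, polynomials are dense in $L^2$ of any Borel law on the compact space $\cX^m$. This gives $\eta_a\in\mathcal G$; in design (B) we also use that $\cC$ is continuous and fixes $a$. In design (U), $\varphi_a=\eta_a$. In design (B), we obtain $\chi_{a,u,m}\in\mathcal G$ first for polynomial $u$, by approximating $a$, and then for bounded $u$. Proposition~\ref{prop1} and $\sum_m\pi_m\delta_m=0$ give
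$$\sum_m\chi_{a,\delta_m,m}=\sum_ja_{Mj}\delta_M(X_j)-b_a=\eta_a-\varphi_a .$$
So $\varphi_a\in\mathcal G$ in this design too.

Taking $f=\varphi_a$ in \eqref{liminf} and maximizing over $a$ gives $\liminf t^T\cI_nt\ge t^T\cI(P_0)t$. Every limit point of $V_n$ is therefore at most $\cI(P_0)^{-1}$. Step 3 and Anderson's lemma prove (ii). \qed

\subsection{Proof of Proposition \ref{prop2}}

Put $\nu_m=(\tau-\tau_m)/d_m$ for $m\ge2$. If $k\ge2$, then $E\nu_M=0$ by the choice of $\tau$. If $k=1$, choose $\nu_1$ so that $E\nu_M=0$. Define
\begin{equation}\label{W}
\alpha_m=\iota_m^{-1}-\nu_m\tau_m,\qquad W_m=(\alpha_mI+\nu_m\one\one^T)\Sigma_m^{-1}.
\end{equation}
Direct calculation gives
\begin{equation}\label{Wid}
\tr W_m=1,\qquad\one^TW_m\one=\tau,\qquad E\tr(W_M\Sigma_MW_M^T)=E\alpha_M=v .
\end{equation}
For the last identities, note that $\tr(W_m\Sigma_mW_m^T)=\alpha_m+\nu_m\tau=\iota_m^{-1}+\nu_m(\tau-\tau_m)$.

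The vector weight $a^\circ_{mj}=\sum_lX_{l,S}W_{m,lj}$ is matched, and $E\sum_ja^\circ_{Mj}X_{j,S}^T=\Gamma$. For $a\in\cA_{\rm B}$, Proposition~\ref{prop1} gives $b_a=D(a)^T\gamma_M$. The unobserved covariates are centred and independent of the observed ones, so
\begin{align*}
E\Big(\sum_ja^\circ_{Mj}e_j\sum_ja_{Mj}e_j\Big)
&=\sum_m\pi_mE\sum_{j\le m}a_{mj}\Big(\alpha_mX_{j,S}+\nu_m\sum_{l\le K}X_{l,S}\Big)\\
&=E\Big\{(\Pi_Ka_k)\Big(X_{1,S}\,E\alpha_M+\sum_{l\le K}X_{l,S}\,E\nu_M\Big)\Big\}=vD(a),
\end{align*}
by \eqref{adj}. Hence $E(\varphi_{a^\circ}\varphi_a)=\{vI+\Gamma\Cov(\gamma_M)\}D(a)$. By \eqref{riesz}, $a^*=\{vI+\Gamma\Cov(\gamma_M)\}^{-1}a^\circ$, and so $\cI=\{vI+\Gamma\Cov(\gamma_M)\}^{-1}\Gamma$. \qed

\subsection{Proof of Theorem \ref{Th3}}

Write $p=p_n$ and $X_j=(T_j,Z_j)$, with $T_j$ scalar. Let $T=(T_1,\dots,T_M)^T$, and regard $\bX$ as an $M\times p$ matrix. The estimators in the upper bounds are clipped to $[-1,1]$, and set to zero when undefined.

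\medskip\noindent\emph{Upper bound in (ii) and (iii).}
With $W_m$ from \eqref{W}, let $\hat\theta$ be the ratio of the sample means of $T^TW_M\bY$ and $T^TW_MT$. By \eqref{Wid}, the mean of $T^TW_M(\bY-\theta T)$ is the first coordinate of
$$\{I+(\tau-1)\Lambda\}\sum_m\pi_m\gamma_m=0 .$$
Its variance is $v+O(\eps_n)$. The variable $T^TW_MT$ has mean $1+O(\eps_n)$ and a bounded fourth moment. So its sample mean leaves any fixed neighbourhood of one with probability $O(n^{-2})$. All these bounds are uniform in the parameters, and hence $\limsup\mathcal R_n\le v$.

\medskip\noindent\emph{Upper bound in (i).}
Put $G_m=n^{-1}\sum_{i:M_i=m}\bX_i^T\Sigma_m^{-1}\bX_i$. Then $\|EG_m-\pi_m\iota_mI\|=O(\eps_n)$. Bernstein's inequality on a $1/4$-net of the unit sphere gives
$$P(\|G_m-EG_m\|>x)\le2\cdot9^p\exp(-cnx^2),\qquad 0<x<1.$$
This is $o(1/n)$ for fixed $x$. Regress $\bY$ on all $p$ covariates among the clusters of size $m$, with weight matrix $\Sigma_m^{-1}$, and let $\hat\theta_m$ be the first coefficient. Given the sizes and covariates, $\sum_m\pi_m\hat\theta_m$ is unbiased for $\theta$. Outside the events above, its conditional variance is $\{v_0+O(x+\eps_n)\}/n$ for small $x$. Hence $\limsup\mathcal R_n\le v_0$.

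\medskip\noindent\emph{Lower bound in (i).}
We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose that a regular one-parameter model has constant Fisher information $i_0$ per cluster, and that $\theta$ has the squared-cosine prior on $|\theta|\le A/\sqrt n$. Then $n$ times the Bayes quadratic risk is at least $(i_0+10/A^2)^{-1}$.

Take $\Lambda=0$ and $\Sigma'_m=\Sigma_m$. Let $\gamma_m$ have first coordinate $\theta\{(v_0\iota_m)^{-1}-1\}$ and all others zero. These parameters are admissible for large $n$, and $i_0=1/v_0$. Letting $A\to\infty$ gives $\liminf\mathcal R_n\ge v_0$.

\medskip\noindent\emph{Lower bound in (ii) and (iii).}
Fix $A$, let $|\theta|\le A/\sqrt n$, and put $h=n^{-1/4}$. Constants may now depend on $A$. For a unit vector $\bu\in\mathbb R^{p-1}$, take
$$\Lambda=h\binom1{\bu}\binom1{\bu}^T,\qquad\gamma_m=\frac\theta v\binom{\alpha_m+\nu_m-v}{\nu_m\bu/h}.$$
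Let $\zeta=(\bu^TZ_j)_{j\le M}$ and $O_m=\one\one^T-I$. Given $M=m$, we have $\Var T=\Var\zeta=I+hO_m$ and $\Cov(\zeta,T)=hO_m$. Take
$$\Sigma'_m=\Sigma_m-\Big(\frac{\theta\nu_m}{vh}\Big)^2\Var(\zeta\mid T,M=m).$$
Then $\sum_m\pi_m\gamma_m=0$, and $\Lambda$, $\gamma_m$ and $\Sigma'_m-\Sigma_m$ have norm $O(h)$. So the resulting law $P_{\theta,\bu}$ is admissible for large $n$. Under it,
$$\bY\mid(T,M=m)\sim N(\theta B_mT,\Sigma_m),\qquad B_m=v^{-1}\{(\alpha_m+\nu_m)I+\nu_mO_m(I+hO_m)^{-1}\}.$$
Thus the law of $(M,T,\bY)$ is free of $\bu$. Since $B_m=v^{-1}(\alpha_mI+\nu_m\one\one^T)+O(h)$, its Fisher information for $\theta$ is
$$i_0=v^{-2}E\tr(W_M\Sigma_MW_M^T)+O(h)=v^{-1}+O(h).$$

Let $Q_\theta$ give $(M,T,\bY)$ this same law and, conditionally on it, make the $Z_j$ independent standard normal vectors. Its information is also $i_0$. We show that, for a random $\bu$, a sample from $P_{\theta,\bu}$ cannot be distinguished from a sample from $Q_\theta$.

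Under both laws, the components of the $Z_j$ orthogonal to $\bu$ are standard normal and independent of $(T,\bY,\zeta)$ given $M$. So $f_{\bu}=dP_{\theta,\bu}/dQ_\theta$ is a function of $(M,T,\bY,\zeta)$ whose form is free of $\bu$. It satisfies $E_{Q_\theta}(f_{\bu}\mid M,T,\bY)=1$. Given $M=m$, the vector $(T,\bY,\zeta)$ is centred normal under both laws, with covariance ${\rm diag}(I,\Sigma_m,I)+O(h)$. Hence $E_{Q_\theta}(f_{\bu}-1)^2\le Ch^2$.

If $\zeta$ and $\zeta'$ are jointly normal standard vectors with cross-covariance $\rho I$, then $|\Cov\{f(\zeta),f(\zeta')\}|\le|\rho|\Var f(\zeta)$. This is Gebelein's inequality, and follows from the Hermite expansion of $f$. Applying it given $(M,T,\bY)$ yields
$$E_{Q_\theta}(f_{\bu}f_{\bu'})\le1+Ch^2|\bu^T\bu'|.$$
Let $\bu$ and $\bu'$ be independent draws from a prior. The $\chi^2$ divergence of the mixture $E_{\bu}P_{\theta,\bu}^n$ from $Q_\theta^n$ is then at most
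\begin{equation}\label{chi}
E\exp(C\sqrt n\,|\bu^T\bu'|)-1 .
\end{equation}

For (ii), take $\bu$ uniform on the sphere. Then $E\exp(x\,\bu^T\bu')\le\exp[x^2/\{2(p-1)\}]$ for all real $x$. As $n/p\to0$, the exponential in \eqref{chi} tends to one in probability and is bounded in $L^2$. So \eqref{chi} tends to zero.

For (iii), put $q=q_n-1$, and let $\bu$ equal $q^{-1/2}$ on a uniformly chosen set of $q$ coordinates. Then $\gamma_m$ has at most $q_n$ nonzero entries, and $q\,\bu^T\bu'$ is hypergeometric. Its moment generating function is at most that of the binomial law with parameters $q$ and $q/(p-1)$ (Hoeffding, 1963, Theorem 4). So the expectation in \eqref{chi} is at most
$$\exp\Big\{\frac{q^2}{p-1}\exp(C\sqrt n/q)\Big\}\le\exp\{p^{-1/3+o(1)}\}\to1 .$$

In both cases the total variation distance between the mixture and $Q_\theta^n$ tends to zero, uniformly in $|\theta|\le A/\sqrt n$. Clipping an estimator to this interval does not increase its risk there, and bounds the normalized loss by $4A^2$. The van Trees inequality for $Q_\theta$ now gives $\liminf\mathcal R_n\ge(v^{-1}+10/A^2)^{-1}$. Letting $A\to\infty$ completes the proof. \qed

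\begin{thebibliography}{99}
\small
\bibitem{BS} Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\bibitem{BRS} Benhin, E., Rao, J. N. K. and Scott, A. J. (2005). Mean estimating equation approach to analysing cluster-correlated data with nonignorable cluster sizes. \emph{Biometrika} 92, 435--450.
\bibitem{CG} Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.
\bibitem{CF} Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.
\bibitem{Ch} Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.
\bibitem{CL} Chiang, C.-T. and Lee, K.-Y. (2008). Efficient estimation methods for informative cluster size data. \emph{Statist. Sinica} 18, 121--133.
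\bibitem{DIN} Donald, S. G., Imbens, G. W. and Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. \emph{J. Econometrics} 117, 55--93.
\bibitem{GL} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem{Ho} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\bibitem{HSW} Hoffman, E. B., Sen, P. K. and Weinberg, C. R. (2001). Within-cluster resampling. \emph{Biometrika} 88, 1121--1134.
\bibitem{LZ} Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.
\bibitem{MWJ} Ma, Y., Wang, H. and Jiang, X. (2025). Penalized weighted GEEs for high-dimensional longitudinal data with informative cluster size. arXiv:2501.00839.
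\bibitem{PSC} Pavlou, M., Seaman, S. R. and Copas, A. J. (2013). An examination of a method for marginal inference when the cluster size is informative. \emph{Statist. Sinica} 23, 791--808.
\bibitem{PA} Pepe, M. S. and Anderson, G. L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. \emph{Comm. Statist. Simulation Comput.} 23, 939--951.
\bibitem{QLL} Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. \emph{Biometrika} 87, 823--836.
\bibitem{RB} Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 925--938.
\bibitem{RR} Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.
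\bibitem{RTLV} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\bibitem{SP} Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.
\bibitem{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem{WPSL} Wang, B., Park, C., Small, D. S. and Li, F. (2024). Model-robust and efficient covariate adjustment for cluster-randomized experiments. \emph{J. Amer. Statist. Assoc.} 119, 2959--2971.
\bibitem{WCL} Wang, N., Carroll, R. J. and Lin, X. (2005). Efficient semiparametric marginal estimation for longitudinal/clustered data. \emph{J. Amer. Statist. Assoc.} 100, 147--157.
\bibitem{WDS} Williamson, J. M., Datta, S. and Satten, G. A. (2003). Marginal analyses of clustered data when cluster size is informative. \emph{Biometrics} 59, 36--42.
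\bibitem{YTT} Yomakou, A. M., Taamouti, A. and Tsyawo, E. S. (2026). Z-estimation under unignorably large clusters. arXiv:2611.10925.
\bibitem{YS} Young, E. and Shah, R. D. (2024). ROSE random forests for robust semiparametric efficient estimation. arXiv:2410.03471.
\end{thebibliography}

\end{document}
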